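# Stable Multicalibration: Generalized Multicalibration without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized multicalibration (GMC) allows the calibrated residual to be a functional of the entire predictor. Its convergence theory requires this functional to be the gradient of a potential, which excludes directed feedback such as network spillovers and Bellman backups. We show that monotonicity can replace the potential when the feedback acts through mean predictions. The reason is that multicalibration can be made 1-Lipschitz in the labels. For every finite test class $\mathcal G$ we construct a convex penalty such that penalized least squares, followed by a randomization that nearly preserves the mean, is $\alpha$-multicalibrated. For scalar labels this takes $\mathrm{poly}(1/\alpha)\log|\mathcal G|$ samples. Retraining with this learner achieves GMC under monotone Lipschitz feedback, with a number of deployments independent of $\mathcal G$ and of the population size. We prove two complementary lower bounds. Without the randomization, every convex penalty needs exponentially many samples. If monotonicity fails by a large constant times $\alpha$, every learner needs $|\mathcal G|^{\Omega(1)}$ deployments.

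## 1 Introduction

Many multi-group fairness guarantees come from one argument: find a violated constraint, patch the predictor, and show that a bounded potential has decreased (Hébert-Johnson et al., 2018; Deng et al., 2023). Zhang, Roth and Zhang (2024) extend this argument to residuals $s$ that are vector-valued and depend on the whole predictor, assuming that $s$ is a gradient. For a scalar residual that depends only on the local prediction, a potential is obtained by integration. For a functional, the assumption imposes a symmetry: the prediction at $x$ must affect the residual at $x'$ just as the prediction at $x'$ affects the residual at $x$. This fails when forecasts influence outcomes along a directed network, or when a value estimate is compared with the estimate at the next state.

Without a potential, the natural approach is to deploy a predictor, multicalibrate against the labels it induces, and repeat. For this to converge, the learner must not amplify changes in the labels. Existing analyses of multicalibration give no such control, since a small change in the labels can alter one patch and, through it, all later level sets.

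In this work, we construct a multicalibration learner with this stability and use it to locate the boundary of learnable feedback.

- **Multicalibration has a convex form (Theorem 1).** There is a learner whose output is multicalibrated and whose mean prediction is, up to error $\alpha$, a proximal map of the regression function. That map is 1-Lipschitz. The labels may be vectors and the tests may be discontinuous.
- **Monotonicity suffices (Theorem 2).** Monotone Lipschitz feedback admits GMC with polynomially many deployments and a sample size logarithmic in $|\mathcal G|$. The predictor can be deterministic when the feedback aggregates over a large population (Corollary 3).
- **Both ingredients are necessary (Theorems 4 and 5).** A convex penalty that calibrates without randomization needs $2^{\Omega(1/\sqrt\alpha)}$ samples. The slack that Theorem 2 allows in monotonicity is optimal up to a constant.

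Our bounds concern samples and deployments. We have not optimized the polynomials, and we do not claim polynomial running time (see Remark 2).

### 1.1 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). Deng et al. (2023) and Noarov and Roth (2023) treat general scalar residuals, and Zhang et al. (2024) introduce functional ones. Collina et al. (2026) and Noarov and Roth (2026) obtain optimal sample complexities for a fixed distribution. Their rates are much better than ours, but they do not address stability or feedback.

The closest precursor of Theorem 1 is the work of Błasiok et al. (2024), who derive multicalibration from squared loss minimization over neural networks of controlled size. That problem is nonconvex, and Theorem 4 shows that it has no direct convex replacement. Our randomization step follows the online-to-batch approach of Gupta et al. (2022), in which a forecaster responds to a no-regret learner over tests (see also Foster and Hart, 2021; Farina and Perdomo, 2026a). Our forecaster must also keep a prescribed mean.

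A second line of work studies performative prediction. Perdomo et al. (2020) and Mofakhami et al. (2023) show that retraining over a convex class converges under contractive feedback, without a calibration guarantee. Anagnostides et al. (2026) prove PPAD-hardness of finding a stable model beyond the contractive regime. Perdomo (2025) achieves multicalibration when each outcome reacts arbitrarily to that individual's own prediction, with no interference between individuals. Farina and Perdomo (2026b) find stable mixtures under arbitrary feedback, evaluating each model on the data that it alone would induce. Under interference, this is a guarantee on average over deployments, whereas ours holds for a single deployment.

In reinforcement learning, Gordon (1995) identified nonexpansive regression as a way to stabilize fitted value iteration. Van der Laan and Kallus (2025) calibrate Bellman residuals through a one-dimensional transformation of a fixed predictor, without groups.

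### 1.2 Notation

The feature domain $\mathcal X$ is finite, and no bound depends on its size. Features have an unknown distribution $P$ with full support. Predictions and labels lie in a polytope $\mathcal F\subset\mathbb R^d$ of diameter at most 1. Let $\mathcal Q$ be the set of functions $\mathcal X\to\mathcal F$, and let $f^{(0)}\in\mathcal Q$ be an initial predictor. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|$ for those of $L^2(P)$. The class $\mathcal G$ is a finite set of tests $g:\mathcal F\times\mathcal X\to\mathbb R^d$ with $|g|\le1$.

A finite set $\mathcal V\subset\mathcal F$ is a *$\zeta$-grid* if every $p\in\mathcal F$ is the mean of a random $v\in\mathcal V$ with $\mathbb E|v-p|\le\zeta$. The interval $[0,1]$ has a $\zeta$-grid of size $O(1/\zeta)$. In general, the averages of $\lceil\zeta^{-2}\rceil$ vertices form a $\zeta$-grid. For a rescaled probability simplex, $\log|\mathcal V|$ is therefore logarithmic in $d$.

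A randomized predictor is a map $\pi:\mathcal X\to\Delta\mathcal V$. Its mean is $\bar\pi\in\mathcal Q$.

## 2 Formulation and Algorithm

### 2.1 Multicalibration with feedback

For a regression function $y(x)=\mathbb E[Y\mid x]$, define
$$\mathrm{err}(\pi,y)=\max_{g\in\mathcal G}\ \mathbb E_{x\sim P}\,\mathbb E_{v\sim\pi(x)}\langle g(v,x),\,v-y(x)\rangle .$$
Since the tests are bounded,
$$\mathrm{err}(\pi,y)\le\mathrm{err}(\pi,y')+\|y-y'\|.\tag{1}$$

**Definition 1 (GMC with feedback).** Let $\Phi:\mathcal Q\to\mathcal Q$ be an unknown map, and let $s(f)=f-\Phi(f)$. A *deployment* of $f\in\mathcal Q$ yields independent samples $(x,Y)$ with $x\sim P$ and $\mathbb E[Y\mid x]=\Phi(f)(x)$. A predictor $\pi$ satisfies $(s,\mathcal G,\alpha)$-GMC if
$$\mathrm{err}(\pi,\Phi(\bar\pi))\le\alpha .$$

For deterministic predictors this is the condition of Zhang et al. (2024) for the functional $s$. A constant $\Phi$ gives ordinary multicalibration, and $\Phi(f)=\mathbb Ef$ gives their residual for text generation.

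For randomized predictors, the definition assumes that feedback acts through the mean. This is appropriate when outcomes respond to aggregates of many independently randomized predictions. It does not model a reaction to an individual's own random draw.

### 2.2 A convex form of multicalibration

We first consider a fixed distribution. The usual patch $w\mapsto w-\eta g(w,x)$ can pull nearby predictions apart. Our main lemma replaces it by a map that never does.

**Lemma 1 (Ironing).** *Let $\mathcal V$ be a $\zeta$-grid with $\zeta\le1$, let $\eta>0$, and let $\theta:\mathcal V\to\mathbb R^d$ be any function with $|\theta|\le1$. There are a 1-Lipschitz map $J:\mathcal F\to\mathcal F$ and distributions $\kappa(w)\in\Delta\mathcal V$ with mean $J(w)$ such that, for all $w,y\in\mathcal F$, we have $|J(w)-w|^2\le2\eta$ and*
$$\mathbb E_{v\sim\kappa(w)}\langle\theta(v),v-y\rangle\le\frac{|w-y|^2-|J(w)-y|^2}{2\eta}+\zeta.\tag{2}$$

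Thus either the map $J$ reduces the squared loss, or a randomization that nearly preserves the mean passes the test $\theta$. Neither $J$ nor $\kappa$ depends on the label.

Given $\alpha\in(0,1/2)$, set
$$\zeta=\frac\alpha8,\qquad\eta=\frac{\alpha^2}8,\qquad\lambda_0=\frac{\alpha^3}{64},\qquad k=\Big\lceil\zeta^{-2}\big(1+\sqrt{2\ln|\mathcal V|}\big)^2\Big\rceil,$$
where $\mathcal V$ is a $\zeta$-grid. Let $\Theta$ be the set of averages of $k$ tests from $\mathcal G$, with repetition allowed. For $\theta\in\Theta$ and $x\in\mathcal X$, apply Lemma 1 to $\theta(\cdot,x)$ to obtain $J_{\theta,x}$ and $\kappa_{\theta,x}$. Write $(J_\theta f)(x)=J_{\theta,x}(f(x))$.

**Definition 2 (The penalty).** Let $\mathcal K_0=\{(f^{(0)},0)\}$ and
$$\mathcal K_{j+1}=\mathrm{conv}\big(\mathcal K_0\cup\{(J_\theta f,\,t+1):(f,t)\in\mathcal K_j,\ \theta\in\Theta\}\big).$$
Let $\mathcal K$ be the closure of the union of these increasing compact sets. Define $\Omega(f)=\min\{t:(f,t)\in\mathcal K\}$, with $\min\emptyset=\infty$.

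The penalty does not depend on the distribution. It is nonnegative, convex and lower semicontinuous, and
$$\Omega(f^{(0)})=0,\qquad\Omega(J_\theta f)\le\Omega(f)+1.\tag{3}$$
Its proximal map is
$$Q_\lambda(y)=\arg\min_{f\in\mathcal Q}\ \tfrac12\|f-y\|^2+\lambda\Omega(f).$$
A function $f$ equals $Q_\lambda(y)$ exactly when $\Omega(f)<\infty$ and
$$\langle y-f,\,h-f\rangle_P\le\lambda\Omega(h)-\lambda\Omega(f)\quad\text{for all }h\in\mathcal Q.\tag{4}$$
Adding two instances of (4) shows that $Q_\lambda$ and $I-Q_\lambda$ are 1-Lipschitz. Given $n$ samples, let $\mathrm{Fit}_\lambda$ denote a minimizer of $\frac1{2n}\sum_i|f(x_i)-Y_i|^2+\lambda\Omega(f)$.

> **Algorithm 1 (Fit and spread).** Input: two samples of size $n$. Let $\nu=\sqrt{2\ln(2|\mathcal G|)/n}$.
>
> 1. Compute $\hat f=\mathrm{Fit}_{\lambda_0}$ on the first sample.
> 2. For each point $(x_i,Y_i)$ of the second sample, in order:
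>    - Let $\omega_i\in\Delta\mathcal G$ satisfy $\omega_i(g)\propto\exp\big(\nu\sum_{j<i}r_j(g)\big)$.
>    - Let $\hat\theta_i\in\Theta$ be the average of $k$ independent draws from $\omega_i$.
>    - Set $\pi_i(x)=\kappa_{\hat\theta_i,x}(\hat f(x))$ for all $x$.
>    - Record $r_i(g)=\mathbb E_{v\sim\pi_i(x_i)}\langle g(v,x_i),v-Y_i\rangle$.
> 3. Output $\pi=\frac1n\sum_i\pi_i$.

**Theorem 1 (Stable multicalibration).** *Let $\alpha,\delta\in(0,1/2)$. For every distribution, with regression function $y$, Algorithm 1 with*
$$n=O\big(\alpha^{-14}\log(2|\mathcal V|)\log(|\mathcal G|/\delta)\big)$$
*outputs, with probability at least $1-\delta$, a predictor satisfying*
$$\mathrm{err}(\pi,y)\le\alpha\qquad\text{and}\qquad\|\bar\pi-Q_{\lambda_0}(y)\|\le\alpha.$$
*In particular, successful runs on regression functions $y,y'$ with the same marginal satisfy*
$$\|\bar\pi-\bar\pi'\|\le\|y-y'\|+2\alpha .$$

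The proofs of Lemma 1 and Theorem 1 are in Appendices A and B. Taking convex hulls and composing with 1-Lipschitz maps do not increase Gaussian complexity. The complexity of $\{\Omega\le D\}$ therefore grows only linearly in $D$, so $Q_\lambda$ can be learned. By (3), no $J_\theta$ improves the fitted function appreciably. Inequality (2) then lets the forecaster pass each test that the second stage proposes.

**Remark 1 (Accuracy).** Adding the single test $g(v,x)=v-f^{(0)}(x)$ guarantees $\mathbb E|v-Y|^2\le\mathbb E|f^{(0)}(x)-Y|^2+2\alpha$. This follows from $|v-Y|^2-|w-Y|^2\le2\langle v-w,v-Y\rangle$. The bound includes the variance of the randomization.

**Remark 2 (Computation).** Let $\mathcal F=[0,1]$, and suppose $\mathcal G$ contains $\pm1$ and $\pm(1-c)$ for each group indicator $c$. Let $C$ be a conjunction of $j$ groups. If $\mathrm{err}(\pi,C)\le\alpha$, then $\mathbb E[(1-C)\bar\pi]\le j\alpha$ and $\mathbb E[C(1-\bar\pi)]\le(j+1)\alpha$. Hence $\|C-Q_{\lambda_0}(C)\|=O(\sqrt{j\alpha})$. Since $I-Q_{\lambda_0}$ is 1-Lipschitz, every $y$ satisfies
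$$\|y-Q_{\lambda_0}(y)\|\le\|y-C\|+O(\sqrt{j\alpha}).$$
So any learner with the guarantee of Theorem 1 agnostically learns conjunctions under squared loss. No polynomial-time algorithm is known for that task (see Kearns et al., 1994).

### 2.3 Algorithm and convergence results under feedback

**Assumptions.** For some $L\ge1$ and all $f,h\in\mathcal Q$:

1. $\|\Phi(f)-\Phi(h)\|\le L\|f-h\|$.
2. $\langle s(f)-s(h),\,f-h\rangle_P\ge-\frac\alpha8\|f-h\|^2$.

Assumption 2 says that $s$ is monotone, up to a small slack. It holds when $s$ is the gradient of a convex potential. It also holds for every 1-Lipschitz $\Phi$, and for negative feedback of any strength, meaning that $-\Phi$ is monotone. The last two cases require no symmetry.

> **Algorithm 2 (Retraining).** Construct $\Omega$ and $\lambda_0$ at accuracy $\alpha'=\alpha/(8L)$. Set $\mu=\alpha/4$. Set $\gamma=1$ if $L=1$, and $\gamma=\mu/(2L^2)$ otherwise. Write $Y_\mu=(1-\mu)Y+\mu f^{(0)}(x)$.
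>
> 1. For $t=0,\dots,T-1$, deploy $f^{(t)}$ and compute $f^{(t+1)}=\mathrm{Fit}_{\gamma\lambda_0}$ using the labels $(1-\gamma)f^{(t)}(x)+\gamma Y_\mu$.
> 2. Deploy $f^{(T)}$ and run Algorithm 1 at accuracy $\alpha'$ using the labels $Y_\mu$.

**Theorem 2 (GMC without a potential).** *Let $\alpha,\delta\in(0,1/2)$ and let $\mathcal V$ be an $\alpha/(64L)$-grid. Under Assumptions 1 and 2, Algorithm 2 outputs an $(s,\mathcal G,\alpha)$-GMC predictor with probability at least $1-\delta$, using*
$$O\Big(\frac{L^2}{\alpha^2}\log\frac L\alpha\Big)\ \text{deployments}\qquad\text{and}\qquad\mathrm{poly}(L/\alpha)\,\log(2|\mathcal V|)\log(|\mathcal G|/\delta)\ \text{samples}.$$
*The degree of the polynomial is an absolute constant. If $L=1$, then $O(\alpha^{-1}\log(1/\alpha))$ deployments suffice.*

The proof is in Appendix C. The first stage is a regularized forward–backward iteration (see Bauschke and Combettes, 2017). It contracts because the Lipschitz constant of $Q_\lambda$ is at most 1. A learner with any fixed larger constant would not suffice for this argument.

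**Corollary 3 (Deterministic predictors).** *Suppose in addition that $\|\Phi(f)-\Phi(h)\|\le\|K(f-h)\|$ for all $f,h$. Here $(Kf)(x)=\mathbb E_{x'\sim P}[K(x,x')f(x')]$ for a scalar kernel with $\mathbb E_{x,x'\sim P}K(x,x')^2\le B^2$. Suppose also that*
$$\max_xP(x)\le\alpha^2\min\Big\{\frac{\delta}{B^2},\ \frac1{2\ln(|\mathcal G|/\delta)}\Big\}.$$
*Let $\pi$ be the output of Algorithm 2, and draw $f(x)\sim\pi(x)$ once for each $x$, independently. With probability at least $1-3\delta$, the deterministic predictor $f$ satisfies $(s,\mathcal G,3\alpha)$-GMC.*

## 3 Applications

### 3.1 Forecasts with directed spillovers

Let $Y\in\{0,1\}$, and let $W$ be a stochastic matrix on $\mathcal X$ with stationary distribution $P$. Suppose
$$\mathbb P(Y=1\mid x)=\psi_x\Big(\sum_{x'}W(x,x')\bar\pi(x')\Big),$$
where each $\psi_x:[0,1]\to[0,1]$ is 1-Lipschitz. Some individuals may follow the forecasts given to their neighbors, while others act against them. The learner knows neither $W$ nor the $\psi_x$. If $W$ is not reversible, then even $\psi_x(u)=u$ gives a residual with no potential, because $I-W$ is not self-adjoint in $L^2(P)$.

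By Jensen's inequality and stationarity, $\Phi$ is 1-Lipschitz. For a family $\mathcal A$ of possibly intersecting groups, take the tests $\mathbf 1_{\{x\in A\}}\chi(v)$ with $A\in\mathcal A$ and $\chi\in\{\pm1\}^{\mathcal V}$. Then $\log|\mathcal G|=\log|\mathcal A|+O(1/\alpha)$, and Theorem 2 gives
$$\max_{A\in\mathcal A}\ \sum_{u\in\mathcal V}\big|\mathbb E[\mathbf 1_{\{x\in A,\ v=u\}}(v-Y)]\big|\le\alpha$$
on the outcomes that the predictor itself induces. This takes $O(\alpha^{-1}\log(1/\alpha))$ deployments and $\mathrm{poly}(1/\alpha)\log(|\mathcal A|/\delta)$ samples.

### 3.2 Multicalibrated value functions

Suppose we observe independent transitions $(x,r,x')$ of a stationary Markov chain, with rewards $r\in\mathcal F$ and discount factor $\beta<1$. A deployment of $f$ is simulated by forming the labels $Y=(1-\beta)r+\beta f(x')$. The resulting $\Phi$ is $\beta$-Lipschitz, and Algorithm 2 becomes a form of fitted value iteration.

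Applying Theorem 2 at accuracy $(1-\beta)\varepsilon$ gives
$$\mathbb E\Big\langle g(v,x),\ \frac{v}{1-\beta}-r-\beta\frac{v'}{1-\beta}\Big\rangle\le\varepsilon\qquad\text{for all }g\in\mathcal G,$$
where $v\sim\pi(x)$ and $v'\sim\pi(x')$ are independent draws. The sample size is polynomial in $1/\varepsilon$, $1/(1-\beta)$, $\log|\mathcal V|$ and $\log|\mathcal G|$. Neither realizability nor Bellman completeness is assumed.

## 4 Lower Bounds

We first show that the second stage of Algorithm 1 cannot be removed by choosing a better penalty. This holds even when only one test, up to sign, depends on the prediction.

**Theorem 4 (Convex penalties need randomization).** *Let $N=\lfloor1/(120\sqrt\alpha)\rfloor\ge1$. Let $P$ be uniform on $\{0,1\}^N$, let $\mathcal F=[0,1]$, and let*
$$\mathcal G=\{\pm1,\ \pm v\}\cup\{\pm x_i,\ \pm(1-x_i):i\le N\}.$$
*Let $Q$ be the proximal map of any proper, convex, lower semicontinuous penalty on $\mathcal Q$. Suppose the deterministic predictor $Q(y)$ has $\mathrm{err}(Q(y),y)\le\alpha$ for every $y\in\mathcal Q$. Then every estimator $\hat f$ that uses at most $2^{N-1}$ samples has $\mathbb E\|\hat f-Q(y)\|^2\ge1/16$ for some $y$.*

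Next we show that Assumption 2 marks the boundary for sample complexity logarithmic in $|\mathcal G|$.

**Theorem 5 (The monotonicity threshold).** *There are absolute constants $c,C>0$ with the following property. For every $\alpha\le1/300$ and every sufficiently large $n$, there is a class $\mathcal G$ of $2^n$ tests such that every learner making at most $|\mathcal G|^c$ deployments fails, with probability at least $1/2$, to achieve $(s,\mathcal G,\alpha)$-GMC for some $(1+C\alpha)$-Lipschitz $\Phi$. This holds even if each deployment reveals $\Phi(f)$ exactly.*

These maps satisfy Assumption 2 with $C\alpha$ in place of $\alpha/8$. Both proofs are in Appendix D.

Two questions remain open. One is whether the guarantee of Theorem 2 can be obtained with polynomially many calls to a weak agnostic learner for $\mathcal G$. The other is whether it extends to deterministic predictors without the aggregation condition of Corollary 3.

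## Appendix A. Proof of the ironing lemma

We apply the construction of Fitzpatrick (1988) to the map $\theta$, which need not be monotone. Martínez-Legaz and Svaiter (2008) showed that a convex function above the duality product dominates the Fitzpatrick function of a maximal monotone operator. Steps 1 and 2 prove directly the form of this fact that we need.

For $u=(p,b)$ and $z=(m,a)$ in $\mathbb R^d\times\mathbb R^d$, put
$$q(u)=\langle p,b\rangle,\qquad\ell_z(u)=q(u)-q(u-z)=\langle m,b\rangle+\langle p,a\rangle-\langle m,a\rangle.$$
The function $\ell_z$ is affine in $u$. On $\mathcal F\times\mathbb R^d$, define the convex function
$$\varphi(p,b)=\zeta+\max_{v\in\mathcal V}\big\{\langle v,b\rangle+\langle\theta(v),p-v\rangle\big\}.$$
Averaging over a random grid point with mean $p$ and $\mathbb E|v-p|\le\zeta$ shows that $\varphi\ge q$.

**Step 1: a monotone sequence.** Let $w_1,w_2,\dots$ be dense in $\mathcal F$. We construct $z_i=(m_i,(w_i-m_i)/\eta)$ with $m_i\in\mathcal F$ such that

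- (A) $\ell_{z_i}\le\varphi$ on $\mathcal F\times\mathbb R^d$;
- (B) $q(z_i-z_j)\ge0$ for all $j<i$.

Suppose $z_1,\dots,z_{i-1}$ have been constructed. Take $u\in\mathcal F\times\mathbb R^d$ and probability weights $t_0,\dots,t_{i-1}$. Let $\bar u=t_0u+\sum_{j\ge1}t_jz_j$. Since $q$ is a quadratic form,
$$q(\bar u)=t_0q(u)+\sum_{j\ge1}t_jq(z_j)-\sum_{j\ge1}t_0t_j\,q(u-z_j)-\sum_{1\le j<j'}t_jt_{j'}\,q(z_j-z_{j'}).$$
The last sum is nonnegative by (B). By (A), $-q(u-z_j)\le\varphi(u)-q(u)$, and the right side is nonnegative. Therefore
$$q(\bar u)\le t_0\varphi(u)+\sum_{j\ge1}t_jq(z_j).\tag{5}$$

Write $z(m)=(m,(w_i-m)/\eta)$. Conditions (A) and (B) ask for a point $m\in\mathcal F$ at which all of the functions
$$\ell_{z(m)}(u)-\varphi(u)\quad(u\in\mathcal F\times\mathbb R^d),\qquad\quad\ell_{z(m)}(z_j)-q(z_j)\quad(j<i)$$
are nonpositive. Each is continuous and convex in $m$, with quadratic part $|m|^2/\eta$.

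Consider a finite convex combination of these functions. By convexity of $\varphi$, merging the terms of the first kind into one can only increase it. By (5), the combination is then at most
$$\ell_{z(m)}(\bar u)-q(\bar u)=-q(\bar u-z(m))$$
for a point $\bar u=(\bar p,\bar b)$ that does not depend on $m$ and has $\bar p\in\mathcal F$. This bound vanishes at $m=\bar p$. By the minimax theorem, every finite subfamily has a common nonpositive point. By compactness of $\mathcal F$, so does the whole family. We take that point as $m_i$.

**Step 2: the map.** Condition (B) says that $|m_i-m_j|^2\le\langle m_i-m_j,w_i-w_j\rangle$. Thus $w_i\mapsto m_i$ extends to a 1-Lipschitz map $J:\mathcal F\to\mathcal F$. Fix $w\in\mathcal F$, and let $m=J(w)$ and $a=(w-m)/\eta$. By continuity, (A) holds for $(m,a)$. Equivalently,
$$\sup_{p\in\mathcal F,\ b\in\mathbb R^d}\ \min_{\kappa\in\Delta\mathcal V}\ \mathbb E_{v\sim\kappa}\big[\langle m-v,b\rangle+\langle\theta(v),v-p\rangle-\langle a,m-p\rangle\big]\le\zeta.$$

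**Step 3: the distribution.** This expression is affine in $\kappa$ and in $(p,b)$, and $\Delta\mathcal V$ is compact. By the minimax theorem, a single $\kappa=\kappa(w)$ achieves the bound for all $(p,b)$. Since $b$ is unrestricted, $\kappa(w)$ has mean $m$. Taking $p=y$ gives
$$\mathbb E_{v\sim\kappa(w)}\langle\theta(v),v-y\rangle\le\frac{\langle w-m,m-y\rangle}\eta+\zeta.$$
At $y=w$ the left side is at least $-1$, so $|w-m|^2\le(1+\zeta)\eta\le2\eta$. Inequality (2) follows from
$$2\langle w-m,m-y\rangle=|w-y|^2-|m-y|^2-|w-m|^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

Let $\mathcal R(f)=\frac12\mathbb E|f(x)-Y|^2$, which equals $\frac12\|f-y\|^2$ plus a constant. Let $\hat{\mathcal R}$ be its empirical version. Put $H=k\ln(2|\mathcal G|)+\ln(1/\delta)$.

We use two standard Gaussian facts.

- **(G1)** If Gaussian processes $X,X'$ have equal mean functions and $\mathrm{Var}(X_a-X_b)\le\mathrm{Var}(X'_a-X'_b)$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup X'$. This is the Sudakov–Fernique inequality with offsets (Vitale, 2000).
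- **(G2)** If $S_1,\dots,S_M$ are $\sqrt n$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iS_i\le\max_i\mathbb ES_i+\sqrt{2n\ln M}$. This follows from Gaussian concentration.

The next proof proceeds layer by layer, as in complexity bounds for neural networks (Bartlett and Mendelson, 2002).

**Lemma 2.** *For every $D\ge0$, with probability at least $1-\delta$,*
$$\sup_{\Omega(f)\le D}|\hat{\mathcal R}(f)-\mathcal R(f)|=O\big((D+1)\sqrt{H/n}\big).$$

*Proof.* Fix the sample and let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Define
$$Z(f)=\sum_i\langle\xi_i,f(x_i)-f^{(0)}(x_i)\rangle,\qquad\Lambda=\sqrt{2n\ln(|\Theta|+1)},$$
$$E_j=\mathbb E\sup_{(f,t)\in\mathcal K_j}\{Z(f)-\Lambda t\}.$$
We show by induction that $E_j\le\Lambda$. We have $E_0=0$. Let
$$S_\theta=\sup_{(f,t)\in\mathcal K_j}\{Z(J_\theta f)-\Lambda t\}.$$
Each $J_{\theta,x}$ is 1-Lipschitz, so (G1) gives $\mathbb ES_\theta\le E_j$. Since $\mathcal F$ has diameter at most 1, $S_\theta$ is $\sqrt n$-Lipschitz in $\xi$. An affine function has the same supremum over a set and its convex hull. Hence (G2) gives
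$$E_{j+1}=\mathbb E\max\{0,\ \max_\theta S_\theta-\Lambda\}\le\max\{0,E_j-\Lambda\}+\Lambda\le\Lambda.$$
By monotone convergence and continuity, the bound extends to $\mathcal K$. Therefore
$$\mathbb E\sup_{\Omega(f)\le D}Z(f)\le(D+1)\Lambda .$$

The loss $\frac12|w-Y|^2$ lies in $[0,\frac12]$ and is 1-Lipschitz in $w\in\mathcal F$. By (G1), the Gaussian average of the loss class is at most $(D+1)\Lambda/n$. Its Rademacher average is at most $\sqrt{\pi/2}$ times this. Symmetrization and McDiarmid's inequality finish the proof, since $\ln(|\Theta|+1)\le k\ln(2|\mathcal G|)$. ∎

**Lemma 3.** *Let $\lambda,\varepsilon\in(0,1]$. With $n=O(H/(\lambda\varepsilon)^2)$ samples, $\hat f=\mathrm{Fit}_\lambda$ satisfies, with probability at least $1-\delta$,*
$$\|\hat f-Q_\lambda(y)\|^2\le2\varepsilon\qquad\text{and}\qquad\mathcal R(\hat f)-\mathcal R(J_\theta\hat f)\le\lambda+\varepsilon\quad\text{for all }\theta\in\Theta.$$

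*Proof.* Comparison with $f^{(0)}$ shows that both $\hat f$ and $Q_\lambda(y)$ have penalty at most $1/(2\lambda)$. By Lemma 2, the risks on that sublevel set are estimated within $\varepsilon/2$. So $\hat f$ minimizes $\mathcal R+\lambda\Omega$ over all of $\mathcal Q$ up to error $\varepsilon$. This objective is 1-strongly convex, which gives the first claim. Comparing $\hat f$ with $J_\theta\hat f$ and using (3) gives the second. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\lambda=\varepsilon=\lambda_0$ and failure probability $\delta/2$. Since $k=O(\alpha^{-2}\log(2|\mathcal V|))$, the stated sample size suffices. Condition on a first sample for which the conclusions of the lemma hold.

*The mean.* We have $\|\hat f-Q_{\lambda_0}(y)\|\le\sqrt{2\lambda_0}\le\alpha/2$. Each $\bar\pi_i=J_{\hat\theta_i}\hat f$ is pointwise within $\sqrt{2\eta}=\alpha/2$ of $\hat f$. Thus $\|\bar\pi-Q_{\lambda_0}(y)\|\le\alpha$.

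*The error.* Extend $r_i$ linearly to averages of tests, and let $\theta_i=\sum_g\omega_i(g)g$. Let $\mathbb E_i$ denote expectation given the history before $\hat\theta_i$ is drawn. By (2) and Lemma 3,
$$\mathbb E_i[r_i(\hat\theta_i)\mid\hat\theta_i]\le\frac{\mathcal R(\hat f)-\mathcal R(J_{\hat\theta_i}\hat f)}\eta+\zeta\le\frac\alpha4+\zeta.$$

Fix $(v,x)$. As a function of the $k$ draws, $|\theta_i(v,x)-\hat\theta_i(v,x)|$ has mean at most $1/\sqrt k$ and bounded differences $2/k$. It is therefore sub-Gaussian with variance proxy $1/k$. So for each $x$,
$$\mathbb E_i\max_{v\in\mathcal V}|\theta_i(v,x)-\hat\theta_i(v,x)|\le\frac{1+\sqrt{2\ln|\mathcal V|}}{\sqrt k}\le\zeta.$$
The point $x_i$ is independent of these draws, so
$$\mathbb E_i[r_i(\theta_i)]\le\alpha/4+2\zeta=\alpha/2 .$$

All payoffs lie in $[-1,1]$. The regret bound for exponential weights gives
$$\max_g\sum_ir_i(g)\le\sum_ir_i(\theta_i)+\sqrt{2n\ln(2|\mathcal G|)}.$$
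The value of the test $g$ on $\pi$ is $\frac1n\sum_i\mathbb E_i[r_i(g)\mid\hat\theta_i]$. Apply Azuma's inequality to $\sum_ir_i(\theta_i)$ and to each $\sum_ir_i(g)$, and take a union bound. With probability at least $1-\delta/2$,
$$\mathrm{err}(\pi,y)\le\frac\alpha2+O\Big(\sqrt{\log(|\mathcal G|/\delta)/n}\Big)\le\alpha.\qquad\blacksquare$$

## Appendix C. Proofs of the results under feedback

*Proof of Theorem 2.* Let $\Phi_\mu=(1-\mu)\Phi+\mu f^{(0)}$. This map is $L$-Lipschitz. Since $\alpha/8=\mu/2$, Assumption 2 gives
$$\langle\Phi_\mu(f)-\Phi_\mu(h),f-h\rangle_P\le(1-\mu)(1+\mu/2)\|f-h\|^2\le(1-\mu/2)\|f-h\|^2.$$
The labels used by the algorithm are convex combinations of points of $\mathcal F$, so they lie in $\mathcal F$. Its population update is
$$\Gamma(f)=Q_{\gamma\lambda_0}\big((1-\gamma)f+\gamma\Phi_\mu(f)\big).$$

We claim that $\Gamma$ is $(1-\sigma)$-Lipschitz. If $L=1$, then $\gamma=1$ and we can take $\sigma=\mu$. Otherwise, the squared Lipschitz constant is at most
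$$(1-\gamma)^2+2\gamma(1-\gamma)(1-\mu/2)+\gamma^2L^2\le1-\gamma\mu+\gamma^2L^2=1-\frac{\mu^2}{4L^2},$$
and we can take $\sigma=\mu^2/(8L^2)$.

Let $f^*$ be the fixed point of $\Gamma$. Writing (4) for $f^*=\Gamma(f^*)$ and dividing by $\gamma$ shows that
$$f^*=Q_{\lambda_0}(\Phi_\mu(f^*)).\tag{6}$$

Put $\rho=\alpha/(16L^2)$ and $T=\lceil\sigma^{-1}\ln(2/\rho)\rceil$. In each round, apply Lemma 3 conditionally on the past, with $\lambda=\gamma\lambda_0$, $\varepsilon=\sigma^2\rho^2/8$ and failure probability $\delta/(2T)$. The total sample size has the stated form. With probability at least $1-\delta/2$, every round satisfies $\|f^{(t+1)}-\Gamma(f^{(t)})\|\le\sigma\rho/2$. Consequently,
$$\|f^{(T)}-f^*\|\le(1-\sigma)^T+\rho/2\le\rho .$$

Let $y=\Phi_\mu(f^{(T)})$. By (6),
$$\|Q_{\lambda_0}(y)-f^{(T)}\|\le(L+1)\rho\le2L\rho .$$
By Theorem 1, with probability at least $1-\delta/2$ the output satisfies $\mathrm{err}(\pi,y)\le\alpha'$ and $\|\bar\pi-f^{(T)}\|\le\alpha'+2L\rho$. Also $\|y-\Phi(f^{(T)})\|\le\mu$. So (1) gives
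$$\mathrm{err}(\pi,\Phi(\bar\pi))\le\alpha'+\mu+L(\alpha'+2L\rho)\le\frac{5\alpha}8.\qquad\blacksquare$$

*Proof of Corollary 3.* Let $p=\max_xP(x)$ and condition on a successful output $\pi$. The vectors $f(x')-\bar\pi(x')$ are independent and centered, with norm at most 1. Thus
$$\mathbb E\|K(f-\bar\pi)\|^2\le\mathbb E_x\sum_{x'}P(x')^2K(x,x')^2\le pB^2.$$
By Markov's inequality, $\|\Phi(f)-\Phi(\bar\pi)\|\le\alpha$ except with probability $\delta$.

For each $g$, the value of the test on $f$ against $\Phi(\bar\pi)$ is a $P$-weighted sum of independent variables in $[-1,1]$, with mean at most $\alpha$. By Hoeffding's inequality, it exceeds $2\alpha$ with probability at most $e^{-\alpha^2/(2p)}\le\delta/|\mathcal G|$. A union bound and (1) finish the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 4

We show that $Q$ must nearly reproduce a random Boolean function. In this proof $\Omega$ denotes the given penalty, normalized to have minimum 0, and we use (4) with $\lambda=1$. Let $\mathcal S=Q(\mathcal Q)$, which is compact. For a given $y$, write $f=Q(y)$ and $u=y-f$. The tests $\pm v$ give $|\langle u,f\rangle_P|\le\alpha$.

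**Step 1: residuals have small correlation with the whole range.** Let $f_0=Q(0)$. The constant test gives $\mathbb Ef_0\le\alpha$. Applying (4) at $y=0$, with $h$ a minimizer of $\Omega$, gives
$$\Omega(f_0)\le\langle f_0,h-f_0\rangle_P\le\alpha .$$
Applying (4) at any $y$, with $h=f_0$, gives
$$\Omega(f)\le\Omega(f_0)+\langle u,f\rangle_P-\langle u,f_0\rangle_P\le3\alpha.$$
So $\Omega\le3\alpha$ on $\mathcal S$. One more application of (4) yields
$$\langle u,h\rangle_P\le4\alpha\qquad\text{for all }y\in\mathcal Q,\ h\in\mathcal S.\tag{7}$$
Suppose $y\in\mathcal Q$ is within distance $e$ of an element of $\mathcal S$, or of a sum of two elements of $\mathcal S$. Then
$$\|u\|^2=\langle u,y\rangle_P-\langle u,f\rangle_P\le9\alpha+e\|u\|,$$
and hence
$$\|y-Q(y)\|\le e+3\sqrt\alpha.\tag{8}$$

**Step 2: the range is nearly closed under branching.** Let $c$ be $x_i$ or $1-x_i$, let $h\in\mathcal S$, and take $y=ch$. The test $1-c$ gives $\mathbb E[(1-c)f]\le\alpha$. By (7),
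$$\|u\|^2=\langle u,h\rangle_P+\mathbb E[(1-c)fh]-\langle u,f\rangle_P\le6\alpha.$$
Thus $ch$ is within $\sqrt{6\alpha}$ of $\mathcal S$. By (8), for all $h_1,h_2\in\mathcal S$,
$$\mathrm{dist}\big(x_ih_1+(1-x_i)h_2,\ \mathcal S\big)\le2\sqrt{6\alpha}+3\sqrt\alpha\le8\sqrt\alpha.\tag{9}$$

**Step 3: errors grow only with depth.** Let $D_j^2$ be the expected squared distance to $\mathcal S$ of a uniformly random Boolean function of $x_1,\dots,x_j$. The constant tests give $D_0\le\sqrt\alpha$.

A random function at level $j+1$ is $y=x_{j+1}y_1+(1-x_{j+1})y_2$, where $y_1,y_2$ are independent random functions at level $j$. Let $h_1,h_2$ be their nearest points in $\mathcal S$, chosen by a fixed rule. The functions $y_1-h_1$ and $y_2-h_2$ have the same distribution, so
$$\mathbb E\|y-x_{j+1}h_1-(1-x_{j+1})h_2\|^2=D_j^2.$$
By (9) and Minkowski's inequality, $D_{j+1}\le D_j+8\sqrt\alpha$. For a uniformly random Boolean function $y$ of all $N$ variables, (8) now gives
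$$\big(\mathbb E\|y-Q(y)\|^2\big)^{1/2}\le(8N+4)\sqrt\alpha\le1/10.$$

With at most $2^{N-1}$ samples, at least half of the values of $y$ are unseen independent fair bits. Therefore $\mathbb E\|\hat f-y\|^2\ge1/8$, and
$$\big(\mathbb E\|\hat f-Q(y)\|^2\big)^{1/2}\ge8^{-1/2}-1/10>1/4.$$
Some fixed $y$ attains at least this average. ∎

### D.2 Proof of Theorem 5

We hide a long path, following Hirsch et al. (1989) and Rubinstein (2016). The underlying map on a chain of triangles follows the idea of Lin and Sternfeld (1985).

Put $\tau=1/300$ and $M=\lfloor e^{\tau^2n/5}\rfloor$. Vectors in $\mathbb R^{M+1}$ are indexed by $0,\dots,M$.

**Step 1: a map on a cone.** For $t\in[0,M]$, let $b(t)$ be the probability vector with $b(t)_j=(1-|t-j|)_+$. For other real $t$, first clip $t$ to $[0,M]$. For $t,t'\in[0,M]$,
$$\min\{|t-t'|,1\}\le\|b(t)-b(t')\|_1\le2\min\{|t-t'|,1\},$$
and the upper bound holds for all real $t,t'$.

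The cone $\mathcal W=\{rb(t):r\ge0,\ t\in[0,M]\}$ consists of the nonnegative vectors supported on two adjacent indices. For $z\ge0$, define
$$R(z)_j=\big(z_j-\max_{|i-j|\ge2}z_i\big)_+.$$
This map takes values in $\mathcal W$ and fixes $\mathcal W$. Each coordinate is 2-Lipschitz in the maximum norm, and a difference of two outputs has at most four nonzero coordinates. So $\|R(z)-R(z')\|_1\le8\|z-z'\|_\infty$.

Define a map from $\mathcal W$ to probability vectors by
$$S(rb(t))=\begin{cases}(1-4r)\,b(0)+4r\,b(t-2),&r\le1/4,\\ b(t-6+16r),&1/4\le r\le1/2,\\ b(t+2),&r\ge1/2.\end{cases}$$
For $w=rb(t)$ and $w'=r'b(t')$, we have
$$|r-r'|\le\|w-w'\|_1,\qquad r\|b(t)-b(t')\|_1\le2\|w-w'\|_1 .$$
Changing $t$ to $t'$ moves $S$ by at most $8r\|b(t)-b(t')\|_1$. Then changing $r$ to $r'$ moves it by at most $32|r-r'|$. So $S$ is 48-Lipschitz in $\ell_1$.

We claim that
$$\|R(S(w))-w\|_1\ge1/8\qquad\text{whenever }w=rb(t)\text{ with }t\le M-2.\tag{10}$$
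There are three cases.

- If $r\ge1/2$, then $R(S(w))=b(t+2)$, whose support is disjoint from that of $w$. The distance is at least 1.
- If $1/4\le r\le1/2$, or if $r\le1/4$ and $t\le3$, then $S(w)$ lies in $\mathcal W$ and has mass 1. The distance is at least $1-r\ge1/2$.
- If $r\le1/4$ and $t\ge3$, then $R(S(w))$ and $w$ have disjoint supports, and $R(S(w))_0\ge1-8r$. The distance is at least $(1-8r)_++r\ge1/8$.

**Step 2: the instance.** Let $P$ be uniform on $\{1,\dots,n\}$ and let $\mathcal F=[0,1]$. Let $\mathcal G$ consist of all $\pm1$-valued functions of $x$. Draw $e_0,\dots,e_M$ independently and uniformly from $\{\pm1\}^n$, and define
$$z(f)_j=\big(\langle2f-1,e_j\rangle_P-\tau\big)_+,\qquad\Psi(f)=\frac12\Big(1+\sum_jS(R(z(f)))_j\,e_j\Big).$$
Then $\Psi$ maps $\mathcal Q$ into $\mathcal Q$ and is 384-Lipschitz. Set
$$\Phi=(1-\alpha/\tau)I+(\alpha/\tau)\Psi ,$$
which is $(1+C\alpha)$-Lipschitz with $C=384/\tau$.

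By Hoeffding's inequality, $|\langle e_i,e_j\rangle_P|\le\tau$ for all $i\ne j$, except with probability $O(M^2)e^{-\tau^2n/2}=o(1)$. Suppose this holds, and let $f$ be the mean of an $(s,\mathcal G,\alpha)$-GMC predictor. Since $\mathcal G$ contains every sign pattern, $\mathbb E|f-\Psi(f)|\le\tau$. With $w=R(z(f))$, it follows that $\|z(f)-S(w)\|_\infty\le4\tau$. Hence
$$\|w-R(S(w))\|_1\le32\tau<1/8 .$$
By (10), $z(f)_j>0$ for some $j>M-2$.

**Step 3: the end of the path stays hidden.** Consider a learner making at most $M/2-1$ deployments, and treat the mean of its output as one additional query. Run it against a modified oracle that answers query $i$ after setting $z(f)_j=0$ for all $j>2i-2$. Given the query, this answer depends only on $e_0,\dots,e_{2i}$.

By induction, the $i$th query $f_i$ depends only on $e_0,\dots,e_{2i-2}$ and the learner's coins. For each $j>2i-2$, Hoeffding's inequality gives
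$$\mathbb P(z(f_i)_j>0)\le e^{-\tau^2n/2}.$$
By a union bound, with probability $1-o(1)$ the modification never changes any coordinate. On that event the true and modified runs coincide, and the output has $z(f)_j=0$ for all $j>M-2$.

By Step 2, the learner fails with probability $1-o(1)$. For large $n$, it therefore fails with probability at least $1/2$ on some fixed choice of $e_0,\dots,e_M$. Finally, $M/2-1\ge2^{cn}=|\mathcal G|^c$ for an absolute constant $c>0$. ∎
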